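\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Shotgun Assembly of the Labeled Lattice from the Boundary Inward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The vertices of a lattice of length $n$ in dimension $d\geq 2$ are colored i.i.d.\ from a fixed distribution $\pi$, and we observe the deck of oriented subgrids of length $k$, where $k^d/\log n\to c$. Gaudio, Guan, and Jin (2026) showed that the deck fails to identify the lattice when $c<d/H(\pi)$. We ask which vertices it still reveals, and we find the sharp threshold in $c$ for recovering the color of a prescribed vertex. Divide the lattice into faces of thickness $k-1$, counting the interior as the $d$-dimensional face. The threshold is $1/H(\pi)$ at a corner and $j/H(\pi)$ on a face of dimension $j\geq2$. Along an edge it rises from $1/H(\pi)$ to $2/H(\pi)$ according to an explicit formula in the R\'enyi entropies of $\pi$. Above its threshold, a color can be recovered with high probability in polynomial time. Below it, the color is asymptotically independent of the deck, except at the corners, where corners of equal parity cannot be told apart.
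\end{abstract}

\section{Introduction}
\label{sec:intro}
Shotgun assembly is the task of rebuilding a large labeled structure from small overlapping pieces whose locations have been lost. The name comes from DNA sequencing, and Mossel and Ross \cite{MR} formulated the problem for general graphs. Most results concern whether the whole structure can be rebuilt. Someone solving a jigsaw puzzle, however, usually finds the corners and the border long before the rest. This paper shows that the deck of a random lattice gives up its information in the same order.

We work in the labeled lattice model of \cite{MR}. Fix $d\geq2$ and a distribution $\pi$ on $r\geq2$ colors, each of positive probability. Let $\sigma$ color the vertices of $\Lambda=[n]^d$ independently according to $\pi$. A \textit{card} is the oriented pattern of $\sigma$ on a cube of side $k$ in $\Lambda$, with its location removed. The \textit{deck} $D=D(\sigma)$ is the multiset of all $(n-k+1)^d$ cards. The lattice is \textit{identifiable} if $\sigma$ is the only coloring with this deck. We write $H=H(\pi)$ for the Shannon entropy of $\pi$, and $q=\sum_a\pi_a^2$.

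For uniform $\pi$, Ding and Liu \cite{DL} located the identifiability threshold at $k^d\sim d\log n/\log r$. Narayanan and Yap \cite{NY} and Demidovich, Panichkin, and Zhukovskii \cite{DPZ} sharpened this to two-point concentration. For general $\pi$, Mossel and Ross \cite{MR} proved identifiability above $2d\log n/\log(1/q)$. Gaudio, Guan, and Jin \cite{GGJ} proved non-identifiability below $d\log n/H$, by combining Fano's inequality with the bound $H(D)=o(n^d)$.

This bound says that the deck carries little information about an average vertex. It leaves open what the deck says about any particular vertex, or about the whole boundary. We therefore ask: \emph{when the lattice is not identifiable, which vertices can still be recovered?} We are not aware of earlier work on this question.

Our main result gives the sharp threshold for each vertex, for every $\pi$ and every $d\geq2$. The corners become recoverable when a card has only a $1/d$ fraction of the volume needed for the interior. The edges follow, growing outward from the corners, and then the faces appear one dimension at a time. The recoverable region has a sharp border. For example, if $d=3$ and $k^3/\log n$ tends to a limit strictly between $2/H$ and $3/H$, then the color of $(\lfloor n/2\rfloor,\lfloor n/2\rfloor,k-1)$ can be recovered with high probability. The color of its neighbor $(\lfloor n/2\rfloor,\lfloor n/2\rfloor,k)$ is asymptotically independent of the deck.

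\subsection{Related Work}

\paragraph{Lattices}
The closest earlier works are \cite{GGJ} and \cite{DL}. Our Lemma \ref{lem:entropy} is a version of the encoding bound of \cite{GGJ}. The algorithm of \cite{DL} finds a corner and then spreads through subgrids of length $k-1$ that are unique in the whole lattice. We follow this outline, but need uniqueness only within a family of parallel faces. The negative result of \cite{DL} recolors well-separated vertices, and such vertices are also our source of noise. Identifiability on more general groups is studied in \cite{RBM}.

\paragraph{Sequences}
For $d=1$, Dyer, Frieze, and Suen \cite{DFS} found the identifiability threshold $k\sim 2\log n/\log(1/q)$. The obstruction is a pair of interleaved repeats, which allows two segments to be exchanged \cite{Ukk}. Second moment proofs appear in \cite{DL,GGJ}. We perform the same exchange on an edge of the lattice. The new difficulty is that the edge is attached to the rest of the lattice, so the exchange no longer preserves the deck.

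\paragraph{Pattern Counts and Entropy}
The pattern counts of a colored torus obey linear conservation laws, studied by Baryshnikov, Duda, and Szpankowski \cite{BDS}. In a box these laws acquire boundary terms, which our algorithm reads. Our negative results use an idea from the entropy theory of random walks \cite{KV}: a sum of i.i.d.\ terms with sublinear entropy is nearly independent of its first term.

\paragraph{}
Section \ref{sec:main} states our results. Section \ref{sec:faces} proves the negative results for faces and corners, and Section \ref{sec:edges} proves the negative result for edges. Section \ref{sec:positive} gives the recovery algorithm. Sections \ref{sec:discussion} and \ref{sec:conclusion} discuss the thresholds and some open questions.

\section{Main Result}
\label{sec:main}
Throughout, $d$ and $\pi$ are fixed, $n\to\infty$, and $k=k(n)\geq2$ satisfies
\[
k^d/\log n\to c\in[0,\infty).
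\]
For a vertex $v$, let $S(v)=\{i: k\leq v_i\leq n-k+1\}$, and call $|S(v)|$ the \textit{dimension} of $v$. The vertices of dimension $0$ form $2^d$ \textit{corner blocks} $C_\eta$, $\eta\in\{0,1\}^d$. These are cubes of side $k-1$, where $\eta_i=0$ means that the $i$th coordinate is less than $k$. The \textit{parity} of $C_\eta$ is the parity of $\sum_i\eta_i$. The vertices of dimension $1$ form the edges, and those of dimension $d$ form the interior.

A deterministic sequence of vertices $v=v(n)$ is \textit{recoverable} if some function of $D$ equals $\sigma_v$ with high probability. It is \textit{hidden} if $\sigma_v$ and $D$ are asymptotically independent, meaning that their joint law is within total variation distance $o(1)$ of the product of their laws. For $s>0$, let $H_{1+s}=-\frac1s\log\sum_a\pi_a^{1+s}$ be the R\'enyi entropy of order $1+s$. It increases to $H$ as $s\downarrow0$.

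\begin{theorem}
\label{thm:main}
Let $v=v(n)$ have dimension $j$. If $j\leq1$, suppose that one plus the distance from $v$ to the nearest corner of $\Lambda$ is $n^{\alpha+o(1)}$, where $\alpha\in[0,1]$. Define
\[
c_*=\frac jH\quad\text{if }j\geq2,\qquad\qquad
c_*=\min\bigg\{\frac2H,\ \inf_{0<s\leq1}\frac{1+\alpha/s}{H_{1+s}}\bigg\}\quad\text{if }j\leq1.
\]
\begin{enumerate}
\item If $c>c_*$, then $v$ is recoverable in polynomial time.
\item If $c<c_*$ and $j\geq1$, then $v$ is hidden.
\item If $c<c_*$ and $j=0$, then every estimator of $\sigma_v$ errs with probability at least $(1-q)/2-o(1)$. Moreover, the law of $\big((\sigma|_{C_\eta})_\eta,D\big)$ changes by $o(1)$ in total variation when two entries $\sigma|_{C_\eta}$ of equal parity are interchanged and $D$ is left as it is.
\end{enumerate}
\end{theorem}

\begin{remark}
For $j\leq1$, we have $c_*=1/H$ when $\alpha=0$, which includes all corner vertices, and $c_*=2/H$ when $\alpha=1$. If $\pi$ is uniform, the formula reduces to $(1+\alpha)/\log r$. The case $j=d$ shows that the value $d/H$ of \cite{GGJ} is exactly the threshold for recovering a prescribed interior vertex.
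\end{remark}

Below $j/H$, polynomially many vertices are hidden jointly, even if all faces of lower dimension are revealed.

\begin{theorem}
\label{thm:sets}
Let $1\leq j\leq d$ and $c<j/H$. There is $\epsilon>0$ such that, for every deterministic set $A=A(n)$ of at most $n^\epsilon$ vertices of dimension at least $j$, the pattern $\sigma|_A$ is asymptotically independent of the pair formed by $D$ and the colors of all vertices of dimension less than $j$.
\end{theorem}

The positive result comes from taking discrete derivatives of the deck. Differentiating in $d-j$ directions cancels the interior and leaves a signed sum of decks of $j$-dimensional faces, which involves only $O(n^j)$ cards. For the negative results, we show that when $c<j/H$, the randomness in the deck masks a change of one color on a face of dimension $j$. The edges require more, because there we must mask a change to $n^{1-o(1)}$ colors, while our bound for a single color is only $n^{-\delta}$ with $\delta$ small. We split this change into at most $n^2$ steps, each of which preserves enough moments to cost only $O(n^{-3})$ in total variation.

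\section{Proof of Non-recoverability for Faces and Corners}
\label{sec:faces}
In this section, fix $j\in[d]$ with $c<j/H$, and fix $\gamma\in(0,1/4)$ such that
\begin{equation}
\label{eq:gamma}
k^dH\leq(j-4\gamma)\log n
\end{equation}
for large $n$. Constants may depend on $d,\pi,c,\gamma$, and $n$ is always large. For a pattern $w$, let $\pi(w)$ be the product of the probabilities of its entries. We regard decks as elements of the free abelian group $\G$ generated by the possible cards. For measures on $\G$, we write convolution as a product, and $[u]$ denotes the point mass at $u$.

\subsection{Preliminaries}
Let $\Hel(P,Q)=\|\sqrt P-\sqrt Q\|_2$ be the Hellinger distance. It is a metric, it does not increase under convolution with a probability measure, and $\|P-Q\|_1\leq2\,\Hel(P,Q)$.

\begin{lemma}
\label{lem:hellinger}
Let $a\sim\pi$, and let $Y$ have law $P_a$ given $a$. Then $I(a;Y)$ and $\max_{a,b}\Hel(P_a,P_b)^2$ are within a constant factor of each other.
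\end{lemma}
\begin{proof}
Let $\bar P=\sum_a\pi_aP_a$, so that $I(a;Y)=\sum_a\pi_a\KL(P_a\|\bar P)$. Since $P_a\leq\bar P/\pi_a$,
\[
\Hel(P_a,\bar P)^2\leq\KL(P_a\|\bar P)\leq\sum_y\frac{(P_a(y)-\bar P(y))^2}{\bar P(y)}\leq(1+\pi_a^{-1/2})^2\,\Hel(P_a,\bar P)^2.
\]
The lemma follows from the triangle inequality and the convexity of $\Hel^2$.
\end{proof}

\begin{lemma}
\label{lem:entropy}
There is $\delta_1>0$ with the following property. If $t\leq k^d$ and $n^\gamma e^{tH}\leq M\leq n^d$, then the multiset of $M$ independent words with law $\pi^{\otimes t}$ has entropy at most $Mn^{-\delta_1}$.
\end{lemma}
\begin{proof}
Call a word $w$ common if $\pi(w)\geq n^{-\gamma/2}e^{-tH}$. There are at most $Mn^{-\gamma/2}$ common words. Since $t=O(\log n)$, Hoeffding's inequality for $-\log\pi(w)$ shows that a random word is uncommon with probability at most $n^{-\delta_2}$, for a constant $\delta_2>0$. Describe the multiset by the count of each common word, followed by a list of the remaining words. This bounds the entropy by $Mn^{-\gamma/2}\log(M+1)+Mn^{-\delta_2}t\log r$.
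\end{proof}

\subsection{Masking a Change of Color}
Let $N(x)$ be the set of vertices of $\Lambda$ within $\ell_\infty$-distance $k-1$ of $x$, and call $N(x)-x$ the \textit{shape} of $x$. The shape determines the dimension. Let $X_x(\xi,a)\in\G$ be the sum of the cards containing $x$ when $x$ has color $a$ and the rest of $N(x)$ is colored by $\xi$.

Put $m=\lceil n^{j-\gamma}\rceil$. For $0\leq l\leq2dk$, an \textit{$l$-reservoir} is a set $V$ that consists of $lm$ vertices of each shape of dimension at least $j$, and whose neighborhoods $N(x)$ are pairwise disjoint. A \textit{reservoir} is a $2dk$-reservoir.

Given any set $F$ with $|F|\leq n^{j-\gamma}$, we can greedily choose any fixed number of reservoirs whose neighborhoods are all disjoint and avoid $F$. Indeed, there are at most $(2k)^d$ shapes, and each one that we need belongs to at least $(n-2k)^j$ vertices. The set $F$ and the earlier choices rule out only $n^{j-\gamma+o(1)}$ of them.

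The \textit{environment} of an $l$-reservoir $V$ is the coloring of $\bigcup_{x\in V}N(x)\setminus V$. Let $\nu$ be the conditional law of $\sum_{x\in V}X_x(\sigma,\sigma_x)$ given the environment. For $u\in\G$, define
\[
h_l(u)=\big(\E\,\Hel(\nu,[u]\nu)^2\big)^{1/2},\qquad h=h_{2dk}.
\]
This does not depend on the choice of $V$. By the triangle inequality, $h_l(u\pm u')\leq h_l(u)+h_l(u')$.

\begin{lemma}
\label{lem:mask}
Let $|F|\leq n^{j-\gamma}$, let $Y$ be a random variable, and let $\Psi,\Psi'$ be random elements of $\G$. Suppose that the colors outside $F$ are i.i.d.\ from $\pi$ and independent of $(\sigma|_F,Y,\Psi,\Psi')$. Then
\[
d_{TV}\big((Y,D+\Psi),(Y,D+\Psi')\big)\leq\E\,h(\Psi-\Psi').
\]
\end{lemma}
\begin{proof}
Choose a reservoir $V$ whose neighborhoods avoid $F$, and condition on everything except the colors on $V$. No card contains two vertices of $V$, so the conditional law of $D$ is a translate of $\nu$. The conditional distance is therefore at most $\Hel(\nu,[\Psi-\Psi']\nu)$. Now average, using the independence of $\nu$ and $\Psi-\Psi'$.
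\end{proof}

The main estimate of this section is that recoloring one vertex changes the deck by a vector with small $h$. For use in Section \ref{sec:edges}, we allow a prescribed pattern next to that vertex. Call a pattern $w$ on a box $B$ \textit{likely} if $\pi(w|_{B'})\geq n^{-\gamma}e^{-|B'|H}$ for every box $B'\subseteq B$.

\begin{proposition}
\label{prop:move}
There is $\delta\in(0,1)$ with the following property. Let $x$ have dimension at least $j$. Let $B\subseteq N(x)\setminus\{x\}$ be a box, possibly empty, with $|B|\leq k^d$, and let $w$ be a likely pattern on $B$. If $\xi^B$ equals $w$ on $B$ and is i.i.d.\ from $\pi$ elsewhere, then
\[
\E\max_{a,b}h\big(X_x(\xi^B,a)-X_x(\xi^B,b)\big)\leq n^{-\delta}.
\]
\end{proposition}

We call a random vector $X_x(\xi^B,a)-X_x(\xi^B,b)$ of this kind a \textit{move}. The colors $a,b$ may be random.

\begin{proof}[Proof of Theorem \ref{thm:sets}]
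Take $\epsilon=\delta/2$. Let $F_0$ be the set of vertices of dimension less than $j$, and let $F=F_0\cup\bigcup_{v\in A}N(v)$. Then $|F|\leq n^{j-1+o(1)}+n^{1/2}\leq n^{j-\gamma}$. Obtain $\sigma'$ from $\sigma$ by resampling the colors on $A$. Doing so one vertex at a time shows that $D(\sigma')-D(\sigma)$ is a sum of $|A|$ moves. By Lemma \ref{lem:mask}, the triples $(\sigma|_A,\sigma|_{F_0},D(\sigma))$ and $(\sigma|_A,\sigma|_{F_0},D(\sigma'))$ are within distance $n^{-\delta/2}$. In the second triple, the first entry is independent of the other two.
\end{proof}

This proves part 2 of Theorem \ref{thm:main} for $j\geq2$, and also for $j=1$ when $c<1/H$.

\subsection{Proof of Proposition \ref{prop:move}}
The \textit{size} of a box is the sum of its side lengths, and the empty box has size $0$. Let $\epsilon_l$ be the maximum of
\[
\E\,h_l\big(X_x(\xi^B,a)-X_x(\xi^B,b)\big)^2
\]
over all admissible $x,B,w,a,b$ in which $B$ has size less than $l$, with $\epsilon_0=0$. We will show that
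\begin{equation}
\label{eq:recursion}
\epsilon_{l+1}\leq C(n^{-\delta_1/2}+\epsilon_l)\qquad(0\leq l<2dk).
\end{equation}
Since $d\geq2$, we have $k=o(\log n)$, so \eqref{eq:recursion} gives $\epsilon_{2dk}\leq n^{-\delta_1/2+o(1)}$. Every box in $N(x)$ has size less than $2dk$. The proposition then follows from the Cauchy--Schwarz inequality and a sum over $a,b$.

Fix an instance in which $B$ has size at most $l$, and write $X=X_x$. We first isolate the cards that contain all of $B$. Let $\xi$ be an i.i.d.\ coloring, and for $B'\subseteq B$ let $\xi^{B'}$ be $\xi$ overwritten by $w$ on $B'$. A nonempty box $B$ has $2d$ sides, each with an outermost layer of vertices. For a set $E$ of sides, let $B_E$ be $B$ with the corresponding layers removed. Define
\[
X'(\xi,a)=\sum_E(-1)^{|E|}X(\xi^{B_E},a),\qquad R(\xi,a)=X(\xi^B,a)-X'(\xi,a).
\]
If $B$ is empty, put $X'=X$ and $R=0$. A card that does not contain $B$ misses one of the layers entirely, so its contributions to $X'$ cancel in pairs. Also, $R$ is a signed sum of fewer than $4^d$ terms whose boxes have size less than $l$. Hence
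\begin{equation}
\label{eq:remainder}
\E\,h_l\big(R(\xi,a)-R(\xi,b)\big)^2\leq16^d\epsilon_l.
\end{equation}

Let $M=\lceil m\pi(w)/2\rceil$. Since $w$ is likely, \eqref{eq:gamma} gives $m\pi(w)\geq n^{2\gamma}e^{(k^d-|B|)H}$. Take independent copies $\xi_1,\dots,\xi_M$ of $\xi$ and independent colors $a_1,\dots,a_M\sim\pi$, and write $X'_i=X'(\xi_i,a_i)$ and $R_i=R(\xi_i,a_i)$. By the cancellation above, $\sum_iX_i'$ is a signed sum of at most $4^dk^d$ multisets, indexed by $E$ and by the location of a card containing $B$. Each multiset consists of $M$ independent cards. These cards have $t\leq k^d-|B|+2dk^{d-1}$ i.i.d.\ entries, and their other entries are fixed. Since $k^{d-1}=o(\log n)$, Lemma \ref{lem:entropy} applies, and
\[
H\Big(\sum_iX_i'\Big)\leq Mn^{-\delta_1/2}.
\]

Let $Z$ be the sum of the cards containing the vertices of an independent $l$-reservoir, and put $Y=Z+\sum_i(X_i'+R_i)$. Let $\cF$ be generated by the $\xi_i$ and the environment of that reservoir. With $\mathbf a=(a_1,\dots,a_M)$, we have
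\begin{align*}
M\,I(a_1;Y\mid\cF)\leq I(\mathbf a;Y\mid\cF)
&\leq H\Big(\sum_iX_i'\Big)+I\Big(\mathbf a;Z+\sum_iR_i\ \Big|\ \cF\Big)\\
&\leq Mn^{-\delta_1/2}+M\,I(a_1;Z+R_1\mid\cF).
\end{align*}
The first inequality uses symmetry and the independence of the $a_i$. For the last, apply the chain rule and then reveal all colors other than $a_i$ in the $i$th term, which by independence can only increase it.

By Lemma \ref{lem:hellinger} and \eqref{eq:remainder}, $I(a_1;Z+R_1\mid\cF)=O(\epsilon_l)$. Applying Lemma \ref{lem:hellinger} to $I(a_1;Y\mid\cF)$ now gives
\begin{equation}
\label{eq:nuprime}
\E\,\Hel(\nu',[u]\nu')^2=O(n^{-\delta_1/2}+\epsilon_l),
\end{equation}
where $u=X(\xi_1^B,a)-X(\xi_1^B,b)$, and $\nu'$ is the conditional law of $Z+\sum_{i\geq2}X(\xi_i^B,a_i)$ given $\cF$. Note that $u$ and $\nu'$ are independent.

Finally, an $(l+1)$-reservoir contains an $l$-reservoir and $m$ further vertices with the shape of $x$. By the Chernoff bound, with probability at least $1-\exp(-n^{2\gamma}/8)$, at least $M$ of these vertices see $w$ on their translate of $B$. Given this event, the $l$-reservoir and the first $M-1$ such vertices contribute a convolution factor of $\nu$ that is distributed as $\nu'$. So $\E\,h_{l+1}(u)^2$ exceeds the left side of \eqref{eq:nuprime} by at most $2\exp(-n^{2\gamma}/8)$. This proves \eqref{eq:recursion}. \qed

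\subsection{The Corners}
We now prove part 3 of Theorem \ref{thm:main}. Here $c<1/H$, so we may use the results above with $j=1$. Write $\Psi\approx\Psi'$ if $\E\,h(\Psi-\Psi')=o(1)$. Any sum of $O(k^d)$ moves is $\approx0$.

Let $w,w'$ be independent i.i.d.\ patterns on a cube of side $k-1$. For an i.i.d.\ coloring $\xi$ independent of $(w,w')$, let $\Gamma_\eta(\xi)$ be the change in the deck when the pattern on $C_\eta$ is switched from $w$ to $w'$ and all other vertices are colored by $\xi$.

First, $\Gamma_\eta(\xi)\approx\Gamma_\eta(\xi')$ for any two such colorings. By comparing both with a third, we may assume that $\xi'$ is independent of $(\xi,w,w')$. Replace $\xi$ by $\xi'$, one vertex at a time, at the vertices outside $C_\eta$ that are within distance $k-1$ of it. These vertices have dimension at least $1$. Whether $C_\eta$ carries $w$ or $w'$, the deck changes by $O(k^d)$ moves, which proves the claim. We may therefore write $\Gamma_\eta$ without specifying $\xi$.

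Second, suppose that $\eta_i=0$, and that $\eta'$ differs from $\eta$ only in coordinate $i$. Slide $C_\eta$ in direction $i$ to a cube $C$ in the middle of the edge, with $i$th coordinates $[y,y+k-2]$. Every card lies in exactly one of the sets $\{x_i\geq y\}$ and $\{x_i\leq y+k-2\}$. The cube $C$ sits in the first set as the corner block $C_\eta$ does in $\Lambda$, and in the second set as $C_{\eta'}$ does. Switching the pattern on $C$ from $w$ to $w'$ thus changes the deck by $\Gamma_\eta+\Gamma_{\eta'}$. But the vertices of $C$ have dimension $1$, so this change is a sum of $(k-1)^d$ moves. Hence $\Gamma_\eta\approx-\Gamma_{\eta'}$.

It follows that $\Gamma_\eta\approx\Gamma_{\eta'}$ whenever $\eta$ and $\eta'$ have equal parity. For two such corners, take $w=\sigma|_{C_\eta}$ and $w'=\sigma|_{C_{\eta'}}$, and let $\sigma'$ be $\sigma$ with these patterns interchanged. Then $D(\sigma')-D(\sigma)\approx\Gamma_\eta-\Gamma_{\eta'}\approx0$. Let $Y(\sigma)$ be the tuple of corner patterns. By Lemma \ref{lem:mask}, $(Y(\sigma'),D(\sigma))$ is within $o(1)$ of $(Y(\sigma'),D(\sigma'))$, which has the law of $(Y(\sigma),D(\sigma))$. This is the claimed invariance.

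Now let $v\in C_\eta$. As $d\geq2$, there is another corner block of the same parity. Let $v'$ be the vertex that corresponds to $v$ in that block under translation. Any estimator $\widehat\sigma$ satisfies $\P(\widehat\sigma\neq\sigma_v)=\P(\widehat\sigma\neq\sigma_{v'})+o(1)$, and these two probabilities sum to at least $\P(\sigma_v\neq\sigma_{v'})=1-q$. \qed

\section{Proof of Non-recoverability for Edges}
\label{sec:edges}
The remaining case of part 2 is a vertex $v$ of dimension $1$ with $1/H\leq c<c_*$. Then $\alpha>0$ and $c<2/H$. We use Section \ref{sec:faces} with $j=2$, which fixes $\gamma$, $h$, and $\delta$. Put
\[
K=\lceil6/\delta\rceil,\qquad g=9K,\qquad L=2k,\qquad \|x\|_\perp=\max_{i\geq2}x_i.
\]
Define the \textit{edge} $\cE=\{x\in\Lambda:\|x\|_\perp<k\}$ and the \textit{tube} $\cT=\{x\in\Lambda:\|x\|_\perp<gL+k\}$. By symmetry, we may assume that $v\in\cE$ and $v_1\leq(n+1)/2$, so that $v_1=n^{\alpha+o(1)}$.

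The \textit{window at $y$} is the cube $[y,y+k-2]\times[k-1]^{d-1}$. A \textit{plan} is a tuple $p$ of four integers, all congruent to $v_1+1$ modulo $L$, such that
\[
p_1\in[v_1/200,v_1/100],\qquad p_2\in[0.6n,0.61n],\qquad p_3\in[0.7n,0.71n],\qquad p_4\in[0.8n,0.81n].
\]
Let $\rho$ be the permutation of $[n]$ that reverses the order of the three intervals $[p_1,p_2)$, $[p_2,p_3)$, $[p_3,p_4)$, translating each of them and fixing everything else. Obtain $\sigma^\rho$ from $\sigma$ by moving the color of each $x\in\cT$ to $(\rho(x_1),x_2,\dots,x_d)$. Colors outside the tube stay where they are.

\begin{proposition}
\label{prop:exchange}
Let $w,w'$ be likely patterns. Condition $\sigma$ to show $w$ in the windows at $p_1,p_3$ and $w'$ in the windows at $p_2,p_4$. Then, uniformly in $p,w,w'$,
\[
d_{TV}\big((\sigma_v,D(\sigma)),(\sigma_v,D(\sigma^\rho))\big)=o(1).
\]
\end{proposition}

Under this conditioning, $\sigma^\rho$ is an i.i.d.\ coloring conditioned to show $w,w',w,w'$ in the windows at
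\[
\tilde p=(p_1,\ p_1+p_4-p_3,\ p_1+p_4-p_2,\ p_4).
\]
The color of $v$ has moved to $\tilde v=v+(p_4-p_2)e_1$.

\subsection{Proof that $v$ is Hidden}
For a distribution $\mu$ on the colors, let $\kappa(\mu)=-\sum_a\mu_a\log\pi_a$. The Gibbs variational formula gives $\min_\mu\{\KL(\mu\|\pi)+s\kappa(\mu)\}=sH_{1+s}$. By the minimax theorem and the assumption $c<c_*$,
\begin{equation}
\label{eq:minimax}
\min_\mu\big\{c\,\KL(\mu\|\pi)+(c\kappa(\mu)-1)^+\big\}=\max_{0\leq s\leq1}s(cH_{1+s}-1)<\alpha,
\end{equation}
where the value at $s=0$ is $0$. Fix a minimizer $\mu$, and write $\kappa=\kappa(\mu)$ and $\theta=\KL(\mu\|\pi)$. Then $\kappa\leq H$, since otherwise $\pi$ would give a smaller value.

Let $\cW$ be the set of likely window patterns $w$ with $\mu(w)>0$ in which each color $a$ occurs $(k-1)^d\mu_a\pm(\log n)^{2/3}$ times. Since $\kappa\leq H$, Hoeffding's inequality and a union bound over at most $k^{2d}$ boxes show that a pattern drawn i.i.d.\ from $\mu$ lies in $\cW$ with high probability. On $\cW$ we have $\pi(w)=n^{-c\kappa+o(1)}$ and $\pi(w)/\mu(w)=n^{-c\theta+o(1)}$. Therefore
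\[
Q_i:=\sum_{w\in\cW}\pi(w)^i=n^{-c\theta-(i-1)c\kappa+o(1)}\qquad(i=2,3).
\]
By \eqref{eq:minimax}, there is a constant $\epsilon>0$ such that
\begin{equation}
\label{eq:Q}
Q_3/Q_2^2\leq n^{\alpha-\epsilon},\qquad 1/Q_2\leq n^{1+\alpha-\epsilon}.
\end{equation}

Let $E_p$ be the event that the windows at $p_1,p_3$ show a common pattern from $\cW$, and that so do the windows at $p_2,p_4$. Put $\ell_p=\mathbf 1_{E_p}/Q_2^2$, which has mean $1$. Fix a color $a$, let $\psi(b)=\mathbf 1_{b=a}-\pi_a$, and define the averages over plans
\[
W=\avg_p\ell_p,\qquad \widetilde W=\avg_p\ \ell_{\tilde p}\,\psi(\sigma_{\tilde v}).
\]
For two plans $p,p'$, the expectation $\E[\ell_p\ell_{p'}]$ is a product of two factors, one for the coordinates $\{1,3\}$ and one for $\{2,4\}$. Each factor is $1$, $Q_3/Q_2^2$, or $1/Q_2$, according as the plans agree in zero, one, or two of its coordinates. Two independent uniform plans agree in the first coordinate with probability $n^{-\alpha+o(1)}$ and in each other coordinate with probability $n^{-1+o(1)}$, independently. By \eqref{eq:Q}, the pairs that agree somewhere contribute $o(1)$ to $\avg_{p,p'}\E[\ell_p\ell_{p'}]$. Hence $W\to1$ in $L^2$.

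The same estimate holds for $\tilde p$. Indeed, the map $p\mapsto\tilde p$ is injective, and its image lies in a product of four disjoint ranges whose sizes are comparable to the original ones. Also, by the congruence condition, $\tilde v$ lies in none of the windows used by any plan. Since $\psi$ has mean zero, a pair of plans contributes to $\E\widetilde W^2$ only if it has $\tilde v=\tilde v'$, and such pairs form an $o(1)$ fraction of all pairs. Hence $\widetilde W\to0$ in $L^2$.

Using Proposition \ref{prop:exchange} in the second step, we obtain, uniformly over functions $f$ with $|f|\leq1$,
\begin{align*}
\E[f(D)\psi(\sigma_v)]&=\avg_p\E[f(D(\sigma))\psi(\sigma_v)\mid E_p]+o(1)\\
&=\avg_p\E[f(D(\sigma^\rho))\psi(\sigma_v)\mid E_p]+o(1)
=\E[f(D)\widetilde W]+o(1)=o(1).
\end{align*}
As this holds for every color $a$, the vertex $v$ is hidden. \qed

\subsection{Proof of Proposition \ref{prop:exchange}}
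We write the deck as a sum of local terms, each with small $h$. We then reconnect the tube to the rest of the lattice a few terms at a time.

\paragraph{Local terms.}
Let $J=(p_4-p_1)/L$. For $0\leq t\leq J+1$, let \textit{period} $t$ be the interval $[p_1+(t-1)L,\,p_1+tL)$. For $0\leq l\leq2g$, let \textit{ring} $(t,l)$ be the set of $x\in\Lambda\setminus\cE$ such that $x_1$ lies in period $t$ and $lL\leq\|x\|_\perp<(l+1)L$. The \textit{sleeve} is the union of the rings. All of its vertices have dimension at least $2$. Let $F=\{x\in\Lambda:\|x\|_\perp\leq(2g+2)L\}$, so that $|F|\leq n^{2-\gamma}$.

Let $\zeta$ be an independent coloring of the sleeve that is $L$-periodic in the first coordinate and i.i.d.\ from $\pi$ within one period. Let $\sigma^\circ$ be $\sigma$ overwritten by $\zeta$ on the sleeve. Starting from $\sigma^\circ$, restore the colors of $\sigma$ in lexicographic order, and let $U_\sigma(t,l)$ be the total change in the deck caused by the vertices of ring $(t,l)$. Then
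\begin{equation}
\label{eq:telescope}
D(\sigma)=D(\sigma^\circ)+\sum_{t,l}U_\sigma(t,l).
\end{equation}
Given $\zeta$, the term $U_\sigma(t,l)$ depends only on the colors within distance $k-1$ of its ring. We call this set of vertices its \textit{support}. The support lies inside the tube if $l<g$, and outside it if $l>g$.

The identity \eqref{eq:telescope} also holds for $\sigma^\rho$, and we claim that
\begin{equation}
\label{eq:same}
D((\sigma^\rho)^\circ)=D(\sigma^\circ).
\end{equation}
These two colorings differ only on $\cE$, so only cards inside the tube matter. By periodicity, $(\sigma^\rho)^\circ=(\sigma^\circ)^\rho$. View the tube of $\sigma^\circ$ as a word whose letters are cross-sections, cut into five pieces at $p_1,\dots,p_4$. The second and fourth pieces begin with the same $k-1$ letters, and so do the third and fifth. After the second and fourth pieces are exchanged, each piece is followed by the same $k-1$ letters as before. The multiset of subwords of length $k$ is thus unchanged, which proves \eqref{eq:same}.

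Each restoration of a vertex $x$ is a move. Indeed, $N(x)$ has width less than $L$, so its colors are i.i.d.\ except on its intersection with at most one conditioned window, where the pattern is likely. Hence $\E\,h(U_\sigma(t,l))\leq n^{-\delta+o(1)}$, and the same holds for $\sigma^\rho$. As a function of $\zeta$, the conditional expectation does not depend on $t$, except for the boundedly many periods near a conditioned window or an end of the sleeve. By Markov's inequality we can therefore fix $\zeta$, for the rest of the proof, so that
\begin{equation}
\label{eq:small}
\E\,h(U_\sigma(t,l))\leq n^{-\delta/2}\quad\text{and}\quad\E\,h(U_{\sigma^\rho}(t,l))\leq n^{-\delta/2}\qquad\text{for all }t,l.
\end{equation}

\paragraph{Layouts.}
For $s,t\in[J]$, the \textit{seam term} $\Sigma(s,t)$ is the value that $U_\sigma(t,g)$ takes after the colors in the tube are translated by $(t-s)Le_1$. Its support consists of the vertices inside the tube within distance $k-1$ of ring $(s,g)$ and the vertices outside the tube within distance $k-1$ of ring $(t,g)$. It has the same law as $U_\sigma(t,g)$, so it also satisfies \eqref{eq:small}.

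A \textit{run} of length $\lambda$ is a set $\{(s+i,t+i):0\leq i<\lambda\}$. A \textit{layout} is a set $\cM\subseteq[J]^2$ of exactly $J-23g$ pairs that forms exactly six runs, each of length at least $g$. We also require that, in each of the two coordinates, at least $g$ unused values separate the runs from one another and from the ends of $[J]$. Define
\[
Y_\cM=D(\sigma^\circ)+\sum_{t}\sum_{l\neq g}U_\sigma(t,l)+\sum_{(s,t)\in\cM}\Sigma(s,t).
\]
This element of $\G$ need not be the deck of any coloring.

\begin{lemma}
\label{lem:layout}
If two layouts satisfy $|\cM\triangle\cM'|\leq46g+4$, then $d_{TV}\big((\sigma_v,Y_\cM),(\sigma_v,Y_{\cM'})\big)=O(n^{-3})$, uniformly in the layouts and in $p,w,w'$.
\end{lemma}

We prove the lemma in the next subsection. Suppose that $[J]$ splits into at most six intervals on each of which a permutation $\tau$ is a translation. Then the graph of $\tau$ contains a layout $\cM(\tau)$. To find one, delete $g$ pairs from both ends of each piece, and discard any piece with fewer than $g$ pairs left. This loses at most $18g$ pairs. Next, cut gaps of length $g$ from the middle of the longest run until there are six runs, losing at most $5g$ more. Finally, shorten the longest run until $J-23g$ pairs remain.

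The permutation $\rho$ induces a permutation $\bar\rho$ of the periods, which rearranges three intervals $ABC$ into $CBA$. We can reach $\bar\rho$ from the identity by at most $J^2$ adjacent transpositions: move the elements of $C$ to their places one at a time, and then those of $B$. Every intermediate arrangement consists of at most six intervals. The graphs of consecutive permutations share all but two pairs, so their layouts satisfy the hypothesis of Lemma \ref{lem:layout}. Summing over the steps,
\begin{equation}
\label{eq:chain}
d_{TV}\big((\sigma_v,Y_{\cM(\mathrm{id})}),(\sigma_v,Y_{\cM(\bar\rho)})\big)=O(n^{-1}).
\end{equation}

By \eqref{eq:telescope}, $D(\sigma)-Y_{\cM(\mathrm{id})}$ is a sum of boundedly many terms from \eqref{eq:small}. If $(s,t)\in\cM(\bar\rho)$, then $\bar\rho$ translates periods $s-1,s,s+1$ together. So $U_{\sigma^\rho}(t,g)=\Sigma(s,t)$, and $U_{\sigma^\rho}(t,l)=U_\sigma(s,l)$ for $l<g$. For $l>g$, we have $U_{\sigma^\rho}(t,l)=U_\sigma(t,l)$ for all $t$. Together with \eqref{eq:same}, this shows that $D(\sigma^\rho)-Y_{\cM(\bar\rho)}$ is also a signed sum of boundedly many terms from \eqref{eq:small}.

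Each of $Y_{\cM(\mathrm{id})}$, $Y_{\cM(\bar\rho)}$, and $D(\sigma^\rho)$ differs from $D(\sigma)$ by a function of $\sigma|_F$. Lemma \ref{lem:mask} therefore lets us replace the two vectors in \eqref{eq:chain} by $D(\sigma)$ and $D(\sigma^\rho)$, at a cost of $O(n^{-\delta/2})$. \qed

\subsection{Proof of Lemma \ref{lem:layout}}
\paragraph{Matching the clusters.}
Define a graph on the local terms and seam terms of $Y_\cM$. Join $U_\sigma(t,l)$ and $U_\sigma(t',l')$ if $|t-t'|\leq1$ and $|l-l'|\leq1$. Join $\Sigma(s,t)$ to its neighbors in its run, to $U_\sigma(s',g-1)$ for $|s'-s|\leq1$, and to $U_\sigma(t',g+1)$ for $|t'-t|\leq1$. This graph has maximum degree at most $8$, and non-adjacent terms have disjoint supports.

A \textit{cluster} is a connected set of fewer than $g$ terms that includes a seam term. Because of the gaps in a layout, a cluster meets only one run. Its terms have $2\leq l\leq2g-2$ and periods in $[3,J-2]$, so their supports lie in the sleeve, where $\sigma$ is i.i.d. Two clusters have the same \textit{type} if one is obtained from the other by shifting all periods inside the tube by one amount and all periods outside it by another. Since $\zeta$ is periodic, the joint law of the terms of a cluster depends only on its type.

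Suppose that the first and last seam terms of a type are $e$ periods apart. Then $e<g$, and a run of length $\lambda$ carries exactly $\lambda-e$ clusters of that type. The total is $J-23g-6e$, which is the same for every layout. Call a cluster of $\cM$ or $\cM'$ \textit{critical} if it includes a seam term from $\cM\triangle\cM'$. The two layouts have the same non-critical clusters. Hence they have the same number of critical clusters of each type.

Let $\Omega$ be the union of the supports of the terms in all critical clusters. Let $\cN$ and $\cN'$ be the sets of terms of $Y_\cM$ and $Y_{\cM'}$ whose supports meet $\Omega$. These sets have bounded size, they differ exactly in the seam terms of $\cM\triangle\cM'$, and all terms outside them are common to $Y_\cM$ and $Y_{\cM'}$.

Choose $K$ reservoirs whose neighborhoods are all disjoint and avoid $F$, with conditional laws $\nu_1,\dots,\nu_K$. Condition on all colors outside $\Omega$ and the reservoirs. In particular, this fixes $\sigma_v$. Let $\E_\Omega$ denote the average over the colors in $\Omega$, and for a set $\cA$ of terms define
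\[
P_\cA(z)=\E_\Omega\prod_{U\in\cA}\big(1+z([U]-1)\big).
\]
This is a polynomial with constant term $1=[0]$ and coefficients in the commutative algebra $\mathbb R[\G]$. For some $y\in\G$, the conditional laws of $Y_\cM$ and $Y_{\cM'}$ are
\begin{equation}
\label{eq:laws}
[y]\,\nu_1\cdots\nu_K\,P_\cN(1)\qquad\text{and}\qquad[y]\,\nu_1\cdots\nu_K\,P_{\cN'}(1).
\end{equation}

\paragraph{The low-order terms agree.}
We use the M\"obius inversion familiar from cluster expansions \cite{KP}. As formal power series,
\[
\log P_\cN=\sum_{\cA\subseteq\cN}\phi_\cA,\qquad\text{where}\quad\phi_\cA=\sum_{\cB\subseteq\cA}(-1)^{|\cA\setminus\cB|}\log P_\cB.
\]
If $\cA$ splits into two nonempty parts with no edge between them, then each $P_\cB$ factors accordingly, and $\phi_\cA=0$. Also, $z^{|\cA|}$ divides $\phi_\cA$. To see this, give each term its own variable, and note that $\phi_\cA$ vanishes when any one variable is set to zero.

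Modulo $z^g$, then, only connected sets of fewer than $g$ terms contribute. Those contained in $\cN\cap\cN'$ contribute equally to $\log P_\cN$ and $\log P_{\cN'}$. The others are exactly the critical clusters. The supports in a critical cluster lie in $\Omega$, so the conditioning does not affect it, and its $\phi_\cA$ depends only on its type. We conclude that
\begin{equation}
\label{eq:moments}
P_\cN(z)\equiv P_{\cN'}(z)\pmod{z^g}.
\end{equation}

\paragraph{The high-order terms are masked.}
Order $\cN$ arbitrarily. Expand the product defining $P_\cN(1)$, and group the subsets with at least $g$ elements by their first $g$ elements. The total contribution of the degrees $g$ and higher is
\[
\sum_{\cA\subseteq\cN,\ |\cA|=g}\E_\Omega\bigg[\prod_{U\in\cA}([U]-1)\prod_{U\in\cN,\ U>\max\cA}[U]\bigg].
\]
Since $g=9K$, each such $\cA$ contains $K$ pairwise non-adjacent terms $U_1,\dots,U_K$. After multiplication by $\nu_1\cdots\nu_K$, the summand for $\cA$ has $\ell_1$-norm at most
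\[
2^{8K}\,\E_\Omega\prod_{i=1}^K\big\|([U_i]-1)\nu_i\big\|_1.
\]
Now average over the conditioned colors. The variables $U_1,\dots,U_K,\nu_1,\dots,\nu_K$ are independent, and by \eqref{eq:small} the $i$th factor has mean at most $2\,\E\,h(U_i)\leq2n^{-\delta/2}$. There are boundedly many sets $\cA$, so the total is $O(n^{-\delta K/2})=O(n^{-3})$. The same bound holds for $\cN'$. Combined with \eqref{eq:laws} and \eqref{eq:moments}, this proves the lemma. \qed

\section{Proof of Recoverability}
\label{sec:positive}
In this section we prove part 1 of Theorem \ref{thm:main}. Note that $c>c_*$ always implies $c>1/H$.

\subsection{Differentiating the Deck}
Let $n'=n-k+2$. The \textit{window} at \textit{position} $x\in[n']^d$ is the cube $W_x=x+[0,k-2]^d$. For $S\subseteq[d]$, let $\Pi_S$ be the set of positions with $x_i\in\{1,n'\}$ for all $i\notin S$. It is a union of $2^{d-|S|}$ parallel faces. If $x\in\Pi_S$ and $x_i<n'$ for all $i\in S$, the \textit{$S$-card} at $x$ is the pattern on the box obtained by extending $W_x$ by one layer in each direction $e_i$, $i\in S$. Let $D_S$ be the formal sum of all $S$-cards, in which the card at $x$ has sign $(-1)^{|\{i:\,x_i=n'\}|}$.

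\begin{lemma}
Every $D_S$ can be computed from $D$ in polynomial time.
\end{lemma}
\begin{proof}
We have $D_{[d]}=D$. Let $\partial_i$ be the linear map that sends a pattern to the pattern without its last layer in direction $i$, minus the pattern without its first layer. For $i\in S$, the sum over $x_i$ telescopes, so $\partial_iD_S=D_{S\setminus\{i\}}$.
\end{proof}

Call $x\in\Pi_S$ \textit{$S$-repeated} if the pattern on $W_x$ also occurs at another position of $\Pi_S$. Suppose that $x,x'\in\Pi_S$ are adjacent, and fix the location of an $S$-card containing both windows. Given a guess for the pattern at $x$, a \textit{step} searches the support of $D_S$ for patterns that show this guess in the place of $W_x$. If there is exactly one, it reads off the pattern at $x'$. Otherwise it returns an arbitrary pattern.

If the guess is correct and $x$ is not $S$-repeated, then the step is correct. Indeed, the true $S$-card is then the only $S$-card that matches, and in particular it is not canceled in $D_S$.

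\begin{lemma}
\label{lem:repeats}
Suppose that $c>|S|/H$. There is $\delta'>0$ such that, for each fixed $t$, any $t$ positions of $\Pi_S$ with pairwise disjoint windows are all $S$-repeated with probability $O(n^{-\delta't})$.
\end{lemma}
\begin{proof}
Choose $\epsilon>0$ with $|S|+\epsilon<cH$. Call a window heavy if its pattern $w$ has $\pi(w)>n^{-|S|-\epsilon}$, and light otherwise. A repeated window is heavy, or light with a lexicographically earlier copy, or light with a later copy. One of these classes contains $t'=\lceil t/3\rceil$ of our windows.

By Hoeffding's inequality, each window is heavy with probability $n^{-\Omega(1)}$, and these events are independent for disjoint windows. For the second class, fix the $t'$ windows and the positions of their earlier copies. As in \cite[Section 3]{MR}, each vertex in these windows must have the color of a specified earlier vertex. So the colors outside the $t'$ windows allow at most one way to fill them, and a light filling has probability at most $n^{-(|S|+\epsilon)t'}$. There are $O(n^{|S|t'})$ choices for the copies, which gives a bound of $O(n^{-\epsilon t'})$. The third class is symmetric.
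\end{proof}

\subsection{Corners and Edges}
Since $c>1/H$, Lemma \ref{lem:repeats} shows that with high probability no corner position is $\{i\}$-repeated for any $i$. Then the support of $D_\emptyset$ consists of the $2^d$ corner patterns. Moreover, the pattern of $C_\eta$ occurs as the first window of a pattern in the support of $D_{\{i\}}$ if and only if $\eta_i=0$. This assigns each pattern to its corner, and settles the case $j=0$.

Next, suppose that $S(v)=\{i\}$ and that $s(cH_{1+s}-1)>\alpha$ for some $s\in(0,1]$. We step along $\Pi_{\{i\}}$ from the nearest corner to a window containing $v$, visiting at most $n^{\alpha+o(1)}$ positions. A given window, with random pattern $w$, has a disjoint copy in $\Pi_{\{i\}}$ with probability at most
\[
\E\min\{1,2^dn\,\pi(w)\}\leq(2^dn)^s\,\E[\pi(w)^s]=n^{-s(cH_{1+s}-1)+o(1)}.
\]
Let $\pi_{\max}=\max_a\pi_a$. By the filling argument of Lemma \ref{lem:repeats}, the window has an overlapping copy with probability at most $2k\,\pi_{\max}^{(k-1)^d}=n^{-c\log(1/\pi_{\max})+o(1)}$. Since $\pi_{\max}^{1+s}\leq\sum_a\pi_a^{1+s}$, we have
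\[
c\log(1/\pi_{\max})\geq\frac{csH_{1+s}}{1+s}>\frac{\alpha+s}{1+s}\geq\alpha.
\]
A union bound shows that with high probability no visited position is repeated, so we recover $\sigma_v$.

\subsection{Faces}
In all remaining cases, there is a set $S\supseteq S(v)$ with $|S|=\max\{j,2\}$ and $c>|S|/H$. Choose $x^*\in\Pi_S$ with $v\in W_{x^*}$. Identify the face of $\Pi_S$ containing $x^*$ with $[n']^{|S|}$. We already know the pattern at its corner $\mathbf 1=(1,\dots,1)$. Cancellations in $D_S$ can cause a step to fail without any sign of failure, so we use repeated majority votes, in the manner of von Neumann \cite{vN}.

Fix an integer $t$ with $\delta't>d$, and let $Q=4t+1$. By Lemma \ref{lem:repeats} and a union bound, the following hold with high probability.
\begin{enumerate}
\item[(i)] No $\ell_\infty$-ball of radius $4kQ$ in the face contains $t$ repeated positions with pairwise disjoint windows.
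\item[(ii)] No position within distance $4kQ$ of $\mathbf 1$ or $x^*$ is repeated.
\end{enumerate}
Given a base point $z$, its \textit{probes} are the positions $z_a=z+2ka\mathbf 1$ for $0\leq a<Q$. We move the base point by unit steps from $\mathbf 1$ to within distance $2kQ$ of $x^*$, keeping all probes in the face. We maintain a guess for the pattern at each probe, with at most $t$ wrong guesses. By (ii), steps from the corner give correct initial guesses.

Suppose that the base point moves from $z$ to $z'$. For each $a$ and $b$, carry the guess at $z_a$ to $z'_b$ by steps along a shortest path that adjusts the first coordinate first. The new guess at $z_b'$ is the most frequent of these $Q$ votes.

Every position on the path has the second coordinate of $z_a$ or the first coordinate of $z_b'$, and lies within distance $4kQ$ of $z$. By (i), applied to a maximal family with disjoint windows, the repeated positions in this ball are covered by at most $t$ cubes of side less than $2k$. So at most $t$ indices $a$ are spoiled, in the sense that $z_a$ shares its second coordinate with such a position. Likewise, at most $t$ indices $b$ are spoiled through the first coordinate of $z_b'$. If $b$ is not spoiled, at most $2t$ of its $4t+1$ votes are wrong, and its new guess is correct. This maintains the invariant.

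At the end, carry all $Q$ guesses to $x^*$ along shortest paths and take a majority, which is correct by (ii). The algorithm makes $O(nk)$ steps. This completes the proof of Theorem \ref{thm:main}. \qed

\section{Discussion on the Thresholds}
\label{sec:discussion}
For $1/H<c<2/H$, define
\[
\beta(c)=\max_{0\leq s\leq1}s(cH_{1+s}-1).
\]
Theorem \ref{thm:main} says that an edge vertex at distance $n^{\alpha+o(1)}$ from the nearest corner is recoverable if $\alpha<\beta(c)$, and hidden if $\alpha>\beta(c)$. In this range the algorithm uses only $D_\emptyset$ and the $D_{\{i\}}$. The content of Section \ref{sec:edges} is that the rest of the deck cannot improve the exponent.

What happens at $c=2/H$ depends on whether $\pi$ is uniform. If it is, then $\beta(c)=c\log r-1$, which tends to $1$ just as the two-dimensional faces appear. If it is not, then $H_{1+s}<H$ for all $s>0$, and $\beta(c)$ stays bounded away from $1$. The recoverable length of an edge then jumps from a smaller power of $n$ to the full length $n$, because the adjacent faces offer a way around its repeats. In particular, the middle of an edge becomes recoverable at a constant strictly below $2/\log(1/q)$, the constant for identifying a sequence in \cite{DFS}.

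Our results hold for every sequence of vertices, so the error probability is uniform over vertices of a given dimension $j\geq2$. By Markov's inequality, when $c>j/H$ the algorithm recovers a $1-o(1)$ fraction of every $j$-dimensional face with high probability. We do not claim that it recovers all of these vertices at once, and we do not determine the identifiability threshold asked for in \cite{GGJ}.

\section{Conclusion and Future Work}
\label{sec:conclusion}
We have found the threshold for recovering a prescribed vertex of the labeled lattice, for any fixed color distribution and any $d\geq2$. It is determined by the dimension of the vertex's face and, on an edge, by its distance to the nearest corner. We leave the following questions open.

\begin{enumerate}
\item What happens at $c=c_*$? For non-uniform $\pi$, how does the jump along the edges take place near $c=2/H$?
\item Which of these thresholds survive if some cards are lost? The cancellation of the interior in Section \ref{sec:positive} uses the exact counts.
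\end{enumerate}

\end{document}
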